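# A Short Proof of the Compositional Representation of Directed Graphical Belief Function Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiroušek, Kratochvíl, and Shenoy represent the joint belief function of a directed graphical model in two ways: by composing its conditionals, and by composing its marginals on each node and its parents. We derive both representations from one product formula, proved directly with independent random sets. The first holds without restriction. The second always holds if only the result of a composition, and not the intermediate quotient, must be a belief function. Under the original, narrower definition it holds whenever it is defined. This happens exactly when, for every node, the maximal focal elements of the marginal on its parents are pairwise disjoint. The same formula shows that some compositional models have no directed graphical representation.

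**Keywords:** belief functions, directed graphical models, composition operators, commonality functions, random sets

## 1. Introduction

A Bayesian network can be rebuilt either from its conditional tables or from its marginals on the families of its graph, a family being a node together with its parents. The main result of Jiroušek, Kratochvíl, and Shenoy [4, Proposition 10] carries this over to the Dempster-Shafer (D-S) theory. It says that a directed graphical model is a compositional model in both ways. The accompanying claim is that the converse fails.

The proof in [4], the only one we know, rests on a chain of earlier results. Local computation and cancellation rules for removal give a characterization of conditional independence (their Proposition 3). This gives a rule for recomposing a combination (their Corollary 4), which is then applied at each node. Our proof uses none of these results. It reads the conditionals as independent random constraints and observes that a partial solution can always be continued. One product formula follows, and its two extreme cases give the two representations.

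One point in [4] needs correction. There, a composition is defined only if a certain quotient has nonnegative masses, and the compositions of family marginals are asserted to pass this test. With the convention $0/0=0$ of [4], they need not. We prove the representation without imposing the test, and then determine exactly when the test is passed. This establishes the original statement in every case in which its terms are defined.

The tools are old. The random-set view goes back to Dempster [2] and Nguyen [9]. Shenoy and Shafer [11] use it for local computation, and our Equation (5) is an instance of the set identity behind their method. Continuing partial solutions is the idea of backtrack-free search [3]. Conditionals with vacuous marginals were studied by Cano, Delgado, and Moral [1]. Kłopotek [7] noted that they can differ from quotients when commonalities vanish. He also stated an example that does not factor into such conditionals, leaving its verification to the reader. Kohlas [8] treats division and composition in the presence of zeros algebraically.

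Section 2 fixes the notation. Section 3 defines the two composition operators and compares them when the quotient is a conditional. Section 4 proves the main result and uses only Definition 1 from Section 3.

## 2. Basics of D-S Belief Function Theory

All variables have finite state spaces. For a set $r$ of variables, $\Omega_r$ is the product of their state spaces, and $\Omega_\emptyset$ is a single point. Projection to $t\subseteq r$ is written ${}^{\downarrow t}$. The *join* of $\mathsf a\subseteq\Omega_r$ and $\mathsf b\subseteq\Omega_s$ is

$$\mathsf a\bowtie\mathsf b=\{x\in\Omega_{r\cup s}: x^{\downarrow r}\in\mathsf a,\ x^{\downarrow s}\in\mathsf b\}.$$

A *basic probability assignment* (BPA) $m$ for $r$ is the law of a random nonempty set $A\subseteq\Omega_r$. The sets of positive mass are its *focal elements*. The *marginal* $m^{\downarrow t}$ is the law of $A^{\downarrow t}$. The *vacuous* BPA $\iota_r$ gives mass one to $\Omega_r$. The *belief function* and the *commonality function* (CF) of $m$ are

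$$Bel_m(\mathsf a)=P(A\subseteq\mathsf a),\qquad Q_m(\mathsf a)=P(\mathsf a\subseteq A).$$

We evaluate CFs on nonempty sets only. If $\mathsf c$ lies in a space with more variables, $Q_m(\mathsf c)$ means $Q_m(\mathsf c^{\downarrow r})$. A vacuous BPA has CF identically one. Since projection preserves inclusion,

$$Q_m\le Q_{m^{\downarrow t}}.\tag{1}$$

Every real function $F$ on the nonempty subsets of $\Omega_r$ can be written uniquely as $F(\mathsf a)=\sum_{\mathsf b\supseteq\mathsf a}f(\mathsf b)$, by solving for $f$ from the largest set downward. We call $f$ the *Möbius inverse* of $F$. The Möbius inverse of $Q_m$ is $m$, so BPAs with proportional CFs are equal.

Let $A$ and $B$ be independent, with laws $m_1$ for $r$ and $m_2$ for $s$. The inclusion $\mathsf c\subseteq A\bowtie B$ means that $\mathsf c^{\downarrow r}\subseteq A$ and $\mathsf c^{\downarrow s}\subseteq B$. Hence

$$P(\mathsf c\subseteq A\bowtie B)=Q_{m_1}(\mathsf c)\,Q_{m_2}(\mathsf c).\tag{2}$$

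*Dempster's combination* $m_1\oplus m_2$ is the law of $A\bowtie B$ given that this set is nonempty, and likewise for more than two BPAs [10]. By (2), its CF is proportional to $Q_{m_1}Q_{m_2}$.

## 3. Composition Operators

In this section, $m_1$ is a BPA for $r$, $m_2$ is a BPA for $s$, and $t=r\cap s$. The first operator comes from [5].

**Definition 1** *Put $R=Q_{m_2}/Q_{m_2^{\downarrow t}}$, with $0/0=0$. The* d-composition *$m_1\triangleright_d m_2$ is the BPA for $r\cup s$ whose CF is a positive multiple of $Q_{m_1}R$, if such a BPA exists. The composition is* proper *if $R$ is also a positive multiple of the CF of a BPA. That BPA is denoted by $m_2\ominus m_2^{\downarrow t}$.*

A proper composition equals $m_1\oplus(m_2\ominus m_2^{\downarrow t})$. The proper compositions are therefore exactly those admitted by [4, Definition 2], and they have the same values. Admitting the others is the extension suggested in [4, Section 7]. Repeated compositions are evaluated from left to right.

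The second operator comes from [6]. We state its defining formula as a sampling rule.

**Definition 2** *Draw $A$ from $m_1$. If $m_2^{\downarrow t}(A^{\downarrow t})>0$, draw $B$ from $m_2$ conditioned on $B^{\downarrow t}=A^{\downarrow t}$, and output $A\bowtie B$. Otherwise, output $A\times\Omega_{s\setminus r}$. The* f-composition *$m_1\triangleright_f m_2$ is the law of the output.*

Random sets also give a short proof of the comparison in [4, Proposition 8], under the hypothesis on which its original proof relies.

**Proposition 3** *Suppose $m_2\ominus m_2^{\downarrow t}$ exists and its marginal on $t$ is vacuous. Then $Bel_{m_1\triangleright_f m_2}\le Bel_{m_1\triangleright_d m_2}$.*

**Proof** Let $A,M,D$ be independent, with laws $m_1$, $m_2^{\downarrow t}$, and $m_2\ominus m_2^{\downarrow t}$. Since $D^{\downarrow t}=\Omega_t$, the joins $A\bowtie D$ and $M\bowtie D$ are nonempty. By (2), their laws are $m_1\triangleright_d m_2$ and $m_2$.

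The projection of $M\bowtie D$ to $t$ is $M$. So $m_2$, conditioned on having projection $\mathsf e$, is the law of $\mathsf e\bowtie D$. In Definition 2 we may therefore take $B=A^{\downarrow t}\bowtie D$. The output is then $A\bowtie D$ in the first case and a superset of it in the second. Any set that contains the output thus contains $A\bowtie D$. ∎

**Example 1** *In [4], the vacuity hypothesis is inferred from properness. It does not follow, and it cannot be dropped. Let $Y,Z$ be binary. Let $m_1$ for $Y$ give mass $1/2$ to each singleton, and let $m_2$ for $\{Y,Z\}$ give mass one to $\{(0,0)\}$. Then $m_2\ominus m_2^{\downarrow Y}=m_2$ and $m_1\triangleright_d m_2=m_2$. The set $\{1\}\times\Omega_Z$ has belief $0$ under the d-composition and belief $1/2$ under the f-composition.*

## 4. Directed Graphical Models

Consider an acyclic directed graph on variables $X_1,\dots,X_n$, numbered so that parents precede their children. Write

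$$t_i=Pa(X_i),\qquad s_i=t_i\cup\{X_i\},\qquad v_i=\{X_1,\dots,X_i\},\qquad v_0=\emptyset.$$

Note that $v_{i-1}\cap s_i=t_i$.

**Definition 4** *A* directed graphical model *assigns to each node $X_i$ a BPA $m_i$ for $s_i$ whose marginal on $t_i$ is vacuous. It represents the BPA $m=m_1\oplus\dots\oplus m_n$.*

We abbreviate $Q_{m^{\downarrow u}}$ to $Q^u$. The main result is the following.

**Proposition 5** *For every directed graphical model, all the compositions below exist in the sense of Definition 1, and*

$$m=m_1\triangleright_d m_2\triangleright_d\dots\triangleright_d m_n,\tag{3}$$

$$m=m^{\downarrow s_1}\triangleright_d m^{\downarrow s_2}\triangleright_d\dots\triangleright_d m^{\downarrow s_n}.\tag{4}$$

*The compositions in (3) are proper.*

**Proof** Draw independent sets $S_1,\dots,S_n$ from $m_1,\dots,m_n$. Regard each $S_j$ as a constraint on the variables $s_j$, and let $S=S_1\bowtie\dots\bowtie S_n$ be the set of solutions.

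Since $S_j^{\downarrow t_j}=\Omega_{t_j}$, any values of $X_1,\dots,X_{j-1}$ can be continued by a value of $X_j$ that satisfies $S_j$. Hence $S$ is nonempty, so its law is $m$. For the same reason, $S^{\downarrow v_i}$ consists of all assignments to $v_i$ that satisfy $S_1,\dots,S_i$.

Let $t_i\subseteq u\subseteq v_{i-1}$. We have just seen that $S^{\downarrow v_i}=S^{\downarrow v_{i-1}}\bowtie S_i$. The constraint $S_i$ involves only variables in $u\cup\{X_i\}$, so projecting gives

$$S^{\downarrow u\cup\{X_i\}}=S^{\downarrow u}\bowtie S_i.\tag{5}$$

The set $S^{\downarrow u}$ is determined by $S_1,\dots,S_{i-1}$ and is thus independent of $S_i$. By (2),

$$Q^{u\cup\{X_i\}}=Q^{u}\,Q_{m_i}.\tag{6}$$

For $i=1$, this gives $m^{\downarrow v_1}=m^{\downarrow s_1}=m_1$. For $i\ge2$, we use (6) twice.

Taking $u=v_{i-1}$ gives $Q^{v_i}=Q^{v_{i-1}}Q_{m_i}$. As $m_i^{\downarrow t_i}$ has CF one, this says that $m^{\downarrow v_i}=m^{\downarrow v_{i-1}}\triangleright_d m_i$ and that the composition is proper. This proves (3).

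Taking $u=t_i$ gives $Q_{m_i}=Q^{s_i}/Q^{t_i}$ wherever $Q^{t_i}>0$. Substituting,

$$Q^{v_i}=Q^{v_{i-1}}\,\frac{Q^{s_i}}{Q^{t_i}}.$$

This equation also holds where $Q^{t_i}=0$, because $Q^{v_i}$ and $Q^{v_{i-1}}$ vanish there by (1). Thus $m^{\downarrow v_i}=m^{\downarrow v_{i-1}}\triangleright_d m^{\downarrow s_i}$, which proves (4). ∎

**Remark.** The last step works whatever values are assigned to $0/0$. If these values may be chosen freely, the quotient can always be taken to be $Q_{m_i}$, so that every step of (4) is a combination with a BPA. This is how the quotient is treated in the proof in [4].

Formula (6) also settles the converse.

**Proposition 6** *Let $X,Y,Z$ be binary, and let $\mu$ for $\{X,Y\}$ give mass $1/2$ to each of $\{(0,0)\}$ and $\Omega_{\{X,Y\}}$. The proper composition $m=\mu\triangleright_d\iota_{\{Y,Z\}}$ is not represented by any directed graphical model on $X,Y,Z$.*

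**Proof** The focal elements of $m$ are $\{(0,0)\}\times\Omega_Z$ and the whole space. Suppose some model represents $m$. By symmetry, we may assume that $X$ precedes $Y=X_i$. Both $v_{i-1}$ and $v_i$ contain $X$, so both marginals give mass $1/2$ to their whole space.

Evaluating (6) at the whole space, with $u=v_{i-1}$, gives $\frac12=\frac12\,m_i(\Omega_{s_i})$. Thus $m_i$ is vacuous, and by (5) so is $m^{\downarrow Y}$. But $m^{\downarrow Y}(\{0\})=1/2$. ∎

This argument covers all graphs. The witness offered in [4], the BPA $m_2$ of its Example 1, excludes only the arrow $Y\to Z$. Its marginal on $Z$ is vacuous, so a model with the arrow $Z\to Y$ does represent it.

The representation and the failure of its converse are now proved. We finish by deciding when (4) is defined in the narrower sense of [4].

**Proposition 7** *For $i\ge2$, the composition with $m^{\downarrow s_i}$ in (4) is proper if and only if the inclusion-maximal focal elements of $m^{\downarrow t_i}$ are pairwise disjoint.*

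**Proof** Let $I$ be the indicator of the nonempty sets contained in some focal element of $m^{\downarrow t_i}$. These are the sets on which $Q^{t_i}>0$, so by (6) the quotient is $R=I\,Q_{m_i}$. Let $\lambda$ be the Möbius inverse of $I$, and put

$$\rho(\mathsf c)=\sum_{\mathsf e\bowtie\mathsf d=\mathsf c}\lambda(\mathsf e)\,m_i(\mathsf d),$$

where $\mathsf e\subseteq\Omega_{t_i}$ is nonempty and $\mathsf d$ is a focal element of $m_i$. Summing over $\mathsf c\supseteq\mathsf a$ gives $I(\mathsf a^{\downarrow t_i})Q_{m_i}(\mathsf a)$, so $\rho$ is the Möbius inverse of $R$. Since $R$ is not identically zero, properness means $\rho\ge0$.

Each $\mathsf e\bowtie\mathsf d$ projects onto $\mathsf e$. Hence $\lambda(\mathsf e)$ is the sum of $\rho$ over the sets with projection $\mathsf e$. Together with the formula for $\rho$, this shows that $\rho\ge0$ if and only if $\lambda\ge0$.

If the maximal focal elements are disjoint, $\lambda$ equals one on them and zero elsewhere, so $\lambda\ge0$. Conversely, $\lambda$ always equals one on a maximal focal element, because $I$ is one there and zero on all larger sets. Also, $\sum_{\mathsf e\ni y}\lambda(\mathsf e)=I(\{y\})\le1$ for every point $y$. So if $\lambda\ge0$, no point lies in two maximal focal elements. ∎

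The condition holds, for instance, if the marginal on the parents gives positive mass to its whole space, or if all its focal elements are singletons. It can fail with only two nodes.

**Example 2** *Consider $X\to Y$ with $\Omega_X=\{1,2,3\}$. Let $m_1(\{1,2\})=m_1(\{2,3\})=1/2$, and let $m_2$ be vacuous. The Möbius inverse of $Q_m/Q_{m^{\downarrow X}}$ takes the values $1,1,-1$ on the sets*

$$\{1,2\}\times\Omega_Y,\qquad\{2,3\}\times\Omega_Y,\qquad\{2\}\times\Omega_Y.$$

*Thus $m^{\downarrow X}\triangleright_d m$ is undefined in the sense of [4], although it equals $m$ under Definition 1.*

## 5. Summary, Conclusions, and Open Problems

Both compositional representations of a directed graphical model come from formula (6). Applied to all predecessors of a node, it gives the representation by conditionals. Applied also to the parents alone, it gives the representation by marginals. Evaluated at the whole space, it refutes the converse.

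Under the narrower definition of [4], the representation by conditionals is always defined. The representation by marginals is defined, and correct, exactly when the condition of Proposition 7 holds at every node.

We have not treated undirected models. Their factors need not have vacuous marginals, so a partial solution may have no continuation. We leave open whether properness has an equally simple criterion for their clique marginals.
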